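\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{assm}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\cP}{\mathcal P_d}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically exact minimax risk for invariant functionals of many large covariance matrices under the dimensionality hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $q$ centered independent-component populations in $\R^p$ whose covariance matrices have norm at most one and span a space of bounded dimension. Each group supplies at least two observations, and $N$ is the total. For every fixed $k\ge2$, in the range $p^{1-2/k}\ll N\ll p^{1-2/(k+1)}$, we determine the minimax absolute error of every rotation-invariant functional that is Lipschitz in the normalized Frobenius distance. Up to $o(1)$, it equals half the largest oscillation of the functional among families with the same mixed traces up to order $k$. The result is uniform in the functional, the number of groups and their sizes. Its main ingredient is a total variation inequality for Gaussian Gram matrices with noncommuting column covariances, which remains effective when $N$ is a small multiple of $p$. It also shows that testing whether two pairs of covariance matrices differ by a common rotation, against a small fixed separation, requires $N$ of order $p$.
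\end{abstract}

\tableofcontents

\section{Introduction}

When the same $p$ variables are recorded in $q$ groups, the relations among the covariance matrices $\Sigma_1,\dots,\Sigma_q$ decide how the groups can be compared and combined. For large $p$, tests have been developed for a sequence of increasingly flexible relations:
\begin{itemize}
\item[(I)] equality of the matrices \cite{LC,MWY1};
\item[(II)] proportionality \cite{CLTZ,MWY1};
\item[(III)] linear relations with prescribed coefficients \cite{BHWZ};
\item[(IV)] \emph{the dimensionality hypothesis}, which specifies only the dimension of the linear span of the matrices \cite{MWY}.
\end{itemize}
Mei, Wang and Yao \cite{MWY} introduced (IV) and tested it through the principal minors of the Gram matrix $G=(p^{-1}\tr\Sigma_i\Sigma_j)$. They take group sizes proportional to $p$ and let $q\to\infty$ with $q=o(p^2)$.

All four hypotheses are conditions on $G$. This raises two questions. Which features of a family of large covariance matrices, beyond $G$, can be learned from a given amount of data? And what does one gain from knowing that the span has small dimension?

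We answer both questions, at any fixed accuracy, for Lipschitz features that do not depend on the choice of orthonormal coordinates. Suppose that $0\preceq\Sigma_i\preceq I$, that the span has dimension at most a fixed $d$, and that the data follow a centered independent component model with at least two observations per group. For such a feature $F$, let $\omega_k(F)$ be the largest difference between its values at two families that share all mixed traces $\tr(\Sigma_{i_1}\cdots\Sigma_{i_j})$ with $j\le k$. Our main result, Theorem \ref{thm:risk}, gives for every fixed $k\ge2$
\begin{equation}\label{eq:intro}
\inf_{\widehat F}\sup\E|\widehat F-F|=\tfrac12\,\omega_k(F)+o(1)
\qquad\text{when } p^{1-2/k}\ll N\ll p^{1-2/(k+1)},
\end{equation}
where $N$ is the total sample size. As a function of $\log N/\log p\in(0,1)$, the risk is thus a staircase, which can drop only at $1/3,1/2,3/5,2/3,\dots$. Below $p^{1/3}$, the traces and the Gram matrix of \cite{MWY} account for every such feature that can be learned.

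The gain from a small span is that only the \emph{pooled} sample size appears in (\ref{eq:intro}). The thresholds are the same for a few large groups as for many groups of size two, although both the span and the coordinates of the groups in it are unknown. This fails without a bound on the dimension.

The main difficulty is the lower bound, for which two rotation mixtures of Gaussian models must be compared directly. Theorem \ref{thm:tv} bounds their total variation distance by a power series in $\sqrt{N/p}$ whose coefficients are differences of mixed traces. The matrices need not commute or be close to the identity. Because the constants grow only geometrically with the order, the bound reaches the proportional regime. There it gives a natural hypothesis on four groups that cannot be tested with $N=o(p)$.

Section \ref{sec:main} contains the results, three examples and a comparison with earlier work. The proofs are in Appendices \ref{app:aux}--\ref{app:linear}.

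\section{Main Results}\label{sec:main}

\subsection{Basic settings and assumptions}

Group $i\in[q]=\{1,\dots,q\}$ supplies observations $x_{i1},\dots,x_{in_i}\in\R^p$. Put $N=\sum_in_i$ and $w_i=n_i/N$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb S_h$ is the space of real symmetric $h\times h$ matrices. For a $p\times p$ matrix, let $\tau(A)=p^{-1}\tr A$ and $\|A\|_\tau=p^{-1/2}\|A\|_F$.

\begin{assm}\label{as:1}
$x_{ij}=\Sigma_i^{1/2}z_{ij}$, where the entries of all the $z_{ij}$ are independent, with mean zero, variance one and eighth moment at most $\nu_8$. We take $\nu_8\ge105$, so that Gaussian data are included.
\end{assm}

\begin{assm}\label{as:2}
The family $\bS=(\Sigma_1,\dots,\Sigma_q)$ belongs to
\[
\cP=\{\bS:\ 0\preceq\Sigma_i\preceq I\text{ for all }i,\ \ \dim{\rm span}(\Sigma_1,\dots,\Sigma_q)\le d\}.
\]
\end{assm}

\begin{assm}\label{as:3}
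$n_i\ge2$ for every $i$.
\end{assm}

There is no other condition on $q$ or on the group sizes. We measure distance by
\[
\rho(\bS,\bS')=\Big(\sum_{i}w_i\|\Sigma_i-\Sigma_i'\|_\tau^2\Big)^{1/2},
\]
which is at most one on $\cP$. A set or a function is \emph{invariant} if it is unchanged by $\bS\mapsto(O\Sigma_iO^\T)_{i\le q}$ for every orthogonal $O$. Let $\mathcal F$ be the class of invariant functions $F:\cP\to\R$ that are $1$-Lipschitz for $\rho$. It contains the distance to any nonempty invariant hypothesis. The minimax risk is
\[
\mathcal R(F)=\inf_{\widehat F}\sup\E|\widehat F-F(\bS)|.
\]
The infimum is over all estimators, invariant or not. The supremum is over $\cP$ and the noise laws of Assumption \ref{as:1}.

\subsection{The population moment arrays}

The \emph{moment array of order $j$} is
\[
T_j(i_1,\dots,i_j)=\tau(\Sigma_{i_1}\cdots\Sigma_{i_j}),
\]
so that $T_2=G$. Primes denote the same objects for $\bS'$. Write $\bS\sim_k\bS'$ if $T_j=T_j'$ for all $j\le k$, and define
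\begin{align*}
\omega_k(F)&=\max\{|F(\bS)-F(\bS')|:\ \bS,\bS'\in\cP,\ \bS\sim_k\bS'\},\\
D_k(\bS,\bS')&=\max_{j\le k}\Big(\sum_{i_1,\dots,i_j}w_{i_1}\cdots w_{i_j}\,(T_j-T_j')(i_1,\dots,i_j)^2\Big)^{1/2}.
\end{align*}
The first lemma turns approximate agreement of moments into exact agreement without increasing the bound on the dimension.

\begin{lem}\label{lem:match}
For $d\ge1$, $k\ge2$ and $\gamma>0$ there are $\eta,c>0$ and $p_0$ with the following property. Let $p\ge p_0$, let $q$ and the weights be arbitrary, and let $\bS,\bS'\in\cP$ satisfy $D_k(\bS,\bS')\le\eta$. Then there are $\widetilde\bS,\widetilde\bS'\in\cP$ such that
\[
\widetilde\bS\sim_k\widetilde\bS',\qquad
\rho(\bS,\widetilde\bS)\le\gamma,\qquad\rho(\bS',\widetilde\bS')\le\gamma,\qquad
\widetilde\Sigma_i,\widetilde\Sigma_i'\succeq cI\ \text{ for all }i.
\]
\end{lem}

The proof is in Appendix \ref{app:match}.

\subsection{The sample moment arrays}\label{sec:sample}

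Arrange the observations of group $i$ in $\lfloor n_i/2\rfloor$ disjoint pairs. This gives $m\ge N/3$ pairs $(x_a,y_a)$, $a\in[m]$. The second members are used to learn how the groups should be pooled. Put
\[
\widehat G_{ab}=p^{-1}(y_a^\T y_b)^2\quad(a\ne b),\qquad\widehat G_{aa}=0,
\]
and let $\Pi$ project onto $\min(d,m)$ eigenvectors of $\widehat G$ whose eigenvalues are largest in modulus. From the first members form the cycle products
\[
V_j(a_1,\dots,a_j)=\tau(x_{a_1}x_{a_1}^\T\cdots x_{a_j}x_{a_j}^\T)
\]
for distinct indices, with $V_j=0$ otherwise. The \emph{sample moment array} is $\widehat T_j=\Pi^{\otimes j}V_j$.

Regard $T_j$ as an array on $[m]^j$ by sending each pair to its group. Let $\widehat\bS\in\cP$ minimize the largest, over $j\le k$, of the root mean square distances between $T_j$ and $\widehat T_j$.

\begin{lem}\label{lem:est}
Under Assumptions \ref{as:1}--\ref{as:3}, with $C=C(d,k,\nu_8)$,
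\begin{equation}\label{eq:est}
\E D_k(\widehat\bS,\bS)\le C\Big\{N^{-1/8}+p^{-1/4}+\sum_{j=1}^k\Big(\frac{p^{1-2/j}}N\Big)^{j/2}\Big\}.
\end{equation}
There is also an estimator $\check\bS\in\cP$ with $\E\rho(\check\bS,\bS)\le C(d,\nu_8)\{N^{-1/8}+p^{-1/4}+\sqrt{p/N}\}$.
\end{lem}

The proof is in Appendix \ref{app:est}.

\subsection{A total variation inequality}

Let $X$ be the $p\times N$ matrix of all observations. For Gaussian data, let $Q_{\bS}$ be the law of $X^\T X$.

\begin{thm}\label{thm:tv}
For $d\ge1$ and $c\in(0,1]$ there is $C=C(c,d)$ with the following property. Let $p,q,n_1,\dots,n_q$ be any positive integers, and let $\bS,\bS'\in\cP$ satisfy $\Sigma_i,\Sigma_i'\succeq cI$ for all $i$. Put $\eps=\sqrt{N/p}$ and $\Delta_k=\max_{i_1,\dots,i_k}|(T_k-T_k')(i_1,\dots,i_k)|$. Then
\begin{equation}\label{eq:tv}
d_{\rm TV}(Q_{\bS},Q_{\bS'})\le C\eps+p\sum_{k\ge1}(C\eps)^k\Delta_k .
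\end{equation}
\end{thm}

If $O$ is an independent Haar orthogonal matrix, the conditional law of $OX$ given $X^\T X$ does not depend on $\bS$. Hence (\ref{eq:tv}) also bounds the distance between the laws of the full data under the two randomly rotated models.

The proof, in Appendix \ref{app:tv}, has three parts. The Gram matrix contains an independent white Wishart summand, which controls the derivatives of its density up to order $\log p$. These derivatives nearly satisfy a closed linear recursion whose coefficients involve only the moment arrays. Solving the recursion approximates the score, and the approximate score determines the law.

\subsection{The minimax risk and the analysis of power}

\begin{thm}\label{thm:risk}
Let $d\ge1$, $k\ge2$ and $\gamma\in(0,1)$. There is $L=L(d,k,\gamma,\nu_8)$ such that, under Assumptions \ref{as:1}--\ref{as:3}, the following hold for all $p\ge L$, all $q$ and $n_1,\dots,n_q$, and all $F\in\mathcal F$.
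\begin{itemize}
\item[(a)] If $N\ge Lp^{1-2/k}$, then $\mathcal R(F)\le\frac12\omega_k(F)+\gamma$.
\item[(b)] If $N\le L^{-1}p^{1-2/(k+1)}$, then $\mathcal R(F)\ge\frac12\omega_k(F)-\gamma$, even if the data are known to be Gaussian.
\end{itemize}
In particular, (\ref{eq:intro}) holds uniformly over $\mathcal F$.
\end{thm}

Consequently, suppose that a target accuracy lies between $\omega_k(F)/2$ and $\omega_{k-1}(F)/2$, with a fixed margin and $k\ge3$. Then the sample size needed to reach it has exact order $p^{1-2/k}$, with no logarithmic factor.

There is a parallel statement for tests. Call two sets \emph{$k$-separated} if no member of one is related by $\sim_k$ to a member of the other. Let $\mathcal A^\gamma$ be the closed $\gamma$-neighborhood of $\mathcal A$ in $(\cP,\rho)$. The \emph{total error} of a test is the sum of its maximal type I and type II error probabilities.

\begin{cor}\label{cor:test}
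In Theorem \ref{thm:risk}, $L$ can be chosen so that the following also hold for all nonempty invariant sets $\mathcal A,\mathcal B\subset\cP$.
\begin{itemize}
\item[(a)] If $\mathcal A^\gamma$ and $\mathcal B^\gamma$ are $k$-separated and $N\ge Lp^{1-2/k}$, some test of $\mathcal A$ against $\mathcal B$ has total error at most $\gamma$.
\item[(b)] If $\mathcal A$ and $\mathcal B$ are not $k$-separated and $N\le L^{-1}p^{1-2/(k+1)}$, every test of $\mathcal A^\gamma$ against $\mathcal B^\gamma$ has total error at least $1-\gamma$.
\end{itemize}
\end{cor}

Both results are proved in Appendix \ref{app:risk}.

\begin{rem}
The results concern fixed $d$, $k$ and accuracy, and do not describe local alternatives. At a transition $N\asymp p^{1-2/k}$, $k\ge3$, they place the risk between the two adjacent steps without identifying it. The constant $L$ comes from a compactness argument, and we make no claim about computational cost.
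\end{rem}

\begin{example}[The dimensionality hypothesis]
Let $d_0<d$, and let $F$ be the $\rho$-distance from $\bS$ to the families of symmetric matrices whose span has dimension at most $d_0$. Then $F^2$ is the sum of all but the $d_0$ largest eigenvalues of $(\sqrt{w_iw_j}\,G_{ij})$. Thus $\omega_2(F)=0$, and $F$ is consistently estimable whenever $p,N\to\infty$. Conversely, if $N=o(p^{1/3})$, a sequence in $\mathcal F$ is consistently estimable only if $\omega_2\to0$.
\end{example}

\begin{example}[Every step occurs]
Let $q=d=k\ge3$, with equal group sizes, and let $F=\tau(\Sigma_1\cdots\Sigma_k)$. Then $F/k\in\mathcal F$ and $\omega_k(F)=0$. Write $\Sigma_i=(I+S_i)/2$ with $\|S_i\|\le1$. Then $F-2^{-k}\tau(S_1\cdots S_k)$ is a function of $T_1,\dots,T_{k-1}$, so $\omega_{k-1}(F)\le2^{1-k}$.

Equality holds up to $O(1/p)$. To see this, take diagonal families whose joint diagonal entries run equally often through the even, respectively the odd, vertices of $\{0,1\}^k$, padded with zeros. Any $k-1$ coordinates have the same joint distribution in the two families. Therefore
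\[
\mathcal R(F)\to2^{-k}\quad\text{if }p^{1-2/(k-1)}\ll N\ll p^{1-2/k},
\qquad\mathcal R(F)\to0\quad\text{if }N\gg p^{1-2/k}.
\]
\end{example}

\begin{example}[The bound on the dimension is needed]
Let $3\mid p$, $n_i=2$, $q=\lfloor p^{2/5}\rfloor$ and $F=\frac13\sum_iw_i\tau(\Sigma_i^3)$. For fixed $d$, Theorem \ref{thm:risk}(a) with $k=3$ shows that $F$ is consistently estimable.

Now remove the bound on the dimension and rotate the groups independently at random. In one Gaussian model, give every $\Sigma_i$ the eigenvalues $(2,5,5)/8$, repeated $p/3$ times. In the other use $(3,3,6)/8$. The first two moments agree and the third moments differ. Theorem \ref{thm:tv}, applied to each group, bounds the distance between the models by $Cqp^{-1/2}\to0$. Consistent estimation is then impossible.
\end{example}

\subsection{The proportional regime}

For one covariance matrix, every $F\in\mathcal F$ can be estimated to a fixed accuracy from $p^{1-\delta}$ observations, where $\delta>0$ depends on the accuracy. This follows from the spectrum estimator of \cite{KV}. For several matrices it is false.

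Let $q=d=4$, with equal group sizes, and define $F_*\in\mathcal F$ by
\[
8F_*(\bS)^2=\min_{O^\T O=I}\big\{\|\Sigma_3-O\Sigma_1O^\T\|_\tau^2+\|\Sigma_4-O\Sigma_2O^\T\|_\tau^2\big\}.
\]
The hypothesis $F_*=0$ says that two studies observe the same two populations in different orthonormal coordinates.

\begin{thm}\label{thm:linear}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{itemize}
\item[(a)] For all $d$, $q$ and $F\in\mathcal F$, we have $\mathcal R(F)\le C(d,\nu_8)(\sqrt{p/N}+p^{-1/8})$.
\item[(b)] There are absolute constants $\delta_0,C>0$ such that, for all large $p$, every test of $F_*=0$ against $F_*\ge\delta_0$ has total error at least $1-C\sqrt{N/p}$.
\end{itemize}
Hence the sample size required for the test in (b) is of order $p$.
\end{thm}

The proof is in Appendix \ref{app:linear}.

\subsection{Comparison with earlier work}

Li, Nguyen and Woodruff \cite{LNW} and Kong and Valiant \cite{KV} used cycle products to estimate $\tr\Sigma^k$ for one matrix at sample size $p^{1-2/k}$. Section \ref{sec:sample} combines their estimator with a projection learned from a sample Gram matrix of the kind used in \cite{MWY}. The lower bound quoted in \cite{KV} concerns multiplicative error over unrestricted covariance matrices. It does not bound the additive error of normalized functionals of a bounded matrix.

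The first transition of a white Wishart matrix, at $N^3\asymp p$, was established in \cite{BDER,JL}; an anisotropic version is in \cite{BBH}. Ch\'etelat and Wells \cite{CW} found the whole sequence of exponents $1-2/k$ in approximations to the white Wishart density, also by passing to a transform domain. Their results use the explicit density and require $N$ to be polynomially smaller than $p$. Theorem \ref{thm:tv} compares two models with unequal, noncommuting column covariances and allows $N$ to be a small multiple of $p$.

Moment matching is a classical source of lower bounds \cite{LNS,CL}, as is the description of risk by a modulus of continuity \cite{DL}. Valiant \cite{Val} gave a general theory of symmetric properties of discrete distributions, and Fanizza, O'Donnell and Wadhwa \cite{FOW} recently proved lower bounds for the spectrum of one quantum state. We know of no earlier result that gives the exact risk of all invariant Lipschitz functionals of several covariance matrices.

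The contraction argument in Appendix \ref{app:tv} is modeled on uniqueness proofs for Schwinger--Dyson equations \cite{GM}. Lemma \ref{lem:stein} is an instance of the generator form of Stein's method \cite{Bar}.

\begin{thebibliography}{99}\small
\bibitem{BHWZ} Bai, Z., Hu, J., Wang, C. and Zhang, C. (2021). Test on the linear combinations of covariance matrices in high-dimensional data. \emph{Statist. Papers} 62, 701--719.
\bibitem{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem{Bar} Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84, 297--322.
\bibitem{BBH} Brennan, M., Bresler, G. and Huang, B. (2024). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. \emph{Random Structures Algorithms} 64.
\bibitem{BDER} Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.
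\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{CLTZ} Cheng, G., Liu, B., Tian, G. and Zheng, S. (2020). Testing proportionality of two high-dimensional covariance matrices. \emph{Comput. Statist. Data Anal.} 150, 106962.
\bibitem{CW} Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2639--2670.
\bibitem{CS} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 773--795.
\bibitem{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem{EL} Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 252--286.
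\bibitem{FOW} Fanizza, M., O'Donnell, R. and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\bibitem{FK} Faraut, J. and Kor\'anyi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains. \emph{J. Funct. Anal.} 88, 64--89.
\bibitem{GM} Guionnet, A. and Maurel-Segala, E. (2006). Combinatorial aspects of matrix models. \emph{ALEA} 1, 241--279.
\bibitem{JL} Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.
\bibitem{KV} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{LC} Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} 40, 908--940.
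\bibitem{LNW} Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. \emph{Proc. SODA}, 1562--1581.
\bibitem{MWY1} Mei, T., Wang, C. and Yao, J. (2022). Many-sample tests for equality and proportionality hypotheses for covariance matrices between groups. Manuscript, as cited in \cite{MWY}.
\bibitem{MWY} Mei, T., Wang, C. and Yao, J. (2026). Many-sample tests for the dimensionality hypothesis for large covariance matrices among groups. arXiv:2602.12653.
\bibitem{Val} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 1927--1968.
\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is Auerbach's maximal volume argument.

\begin{lem}\label{lem:basis}
For $\bS,\bS'\in\cP$ there are indices $i_1,\dots,i_r$, $r\le2d$, and vectors $u(i)\in[-1,1]^r$ such that, with $B_l=\Sigma_{i_l}$ and $B_l'=\Sigma_{i_l}'$,
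\[
\Sigma_i=\sum_lu_l(i)B_l,\qquad\Sigma_i'=\sum_lu_l(i)B_l'\qquad(i\in[q]).
\]
\end{lem}

\begin{proof}
The pairs $(\Sigma_i,\Sigma_i')$ span a space of dimension $r\le2d$. Choose $r$ of them with maximal Gram determinant and apply Cramer's rule.
\end{proof}

\begin{lem}\label{lem:stein}
Let $b$ be a Lipschitz vector field on a Euclidean space with $\langle b(x)-b(y),x-y\rangle\ge\alpha|x-y|^2$, where $\alpha>0$. If $f,f'$ are probability densities with integrable gradients and finite first moments, then
\[
\|f-f'\|_1\le\sqrt{2\pi/\alpha}\,\big(\|\nabla f+bf\|_1+\|\nabla f'+bf'\|_1\big).
\]
\end{lem}

\begin{proof}
Mollification preserves the hypothesis and approximates $b$ uniformly. We may therefore assume that $b$ is smooth with bounded derivatives. Let $P_t$ be the semigroup of $dx=-b(x)\,dt+\sqrt2\,dB$. The Jacobian $\mathcal J_t$ of its flow has norm at most $e^{-\alpha t}$. For $h\in C_c^\infty$ with $|h|\le1$, the Bismut--Elworthy--Li formula \cite{EL},
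\[
\partial_vP_th=\frac1{\sqrt2\,t}\,\E\Big[h(x_t)\int_0^t\langle\mathcal J_sv,dB_s\rangle\Big],
\]
gives $|\nabla P_th|\le(2t)^{-1/2}$. Hence $|\nabla P_th|\le e^{-\alpha t/2}\|\nabla P_{t/2}h\|_\infty\le e^{-\alpha t/2}t^{-1/2}$. In particular $\int(f-f')P_th\to0$ as $t\to\infty$. Integration by parts gives
\[
\frac d{dt}\int fP_th=-\int\langle\nabla f+bf,\nabla P_th\rangle,
\]
and likewise for $f'$. Integrate over $t>0$ and take the supremum over $h$.
\end{proof}

Equip $\mathbb S_N$ with the Frobenius inner product, and let $\theta=-(2/p)\nabla$. This is a symmetric matrix of commuting differential operators in the variable $W\in\mathbb S_N$, and
\begin{equation}\label{eq:comm}
W_{ab}\theta_{uv}-\theta_{uv}W_{ab}=p^{-1}(\delta_{au}\delta_{bv}+\delta_{av}\delta_{bu}).
\end{equation}
Fix $s\in(0,1/2]$. For a finite signed measure $\sigma$ on $\R^{p\times N}$, with total variation norm $\|\sigma\|$, let $f_\sigma$ be the density of the image of $\sigma*\mathcal N(0,sI_{pN})$ under $X\mapsto X^\T X/p$. The next lemma replaces $\theta$ by a random matrix of small norm.

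\begin{lem}\label{lem:smooth}
Let $\delta\in(0,1)$ and $J=\lceil5\log_2p\rceil$. If $N/p$ is sufficiently small in terms of $s$ and $\delta$, there is a random complex symmetric $N\times N$ matrix $\Theta$ with the following properties.
\begin{itemize}
\item[(a)] For every $\sigma$ and every scalar or matrix polynomial $P$ of degree at most $J+1$,
\[
\int\frac{\|P(\theta)f_\sigma\|_F^2}{f_{|\sigma|}}\le\|\sigma\|\,\E\|P(\Theta)\|_F^2,
\qquad
\int\|P(\theta)f_\sigma\|_F\le\|\sigma\|\big(\E\|P(\Theta)\|_F^2\big)^{1/2}.
\]
\item[(b)] $\E\|\Theta\|^{2j}\le2\delta^{2j}$ for $0\le j\le J+1$. If $i\ge1$, $i+j\le J+1$ and $E_0,\dots,E_i$ are deterministic matrices of norm at most one, then
\[
\E\big[|\tr(E_0\Theta E_1\cdots\Theta E_i)|^2\,\|\Theta\|^{2j}\big]\le2i^2\delta^{2(i+j)}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Since $N\ge1$, a small value of $N/p$ forces $p$ to be large. Put $\nu=p-N$ and $\beta=\nu/2-N-1\ge p/4$. Let $U$ have the probability density $\pi$ proportional to $\det(I-U\bar U)^\beta$ on the complex symmetric matrices with $\|U\|<1$. Define
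\[
\Theta=\Theta(U)=s^{-1}U(I+U)^{-1}.
\]

(a) Let $f_0$ be the density of $sZ_2^\T Z_2/p$, where $Z_2$ is a standard Gaussian $\nu\times N$ matrix. On the positive cone it is proportional to $(\det W)^{(\nu-N-1)/2}e^{-p\tr W/(2s)}$. The exponent exceeds $2J+2$, so $f_0$, extended by zero, is of class $C^{J+1}$, and $P(\theta)f_0/f_0\in L^2(f_0)$.

Let $e_U(W)=\det(I+U)^{-\nu/2}\exp\{\frac p2\tr(\Theta(U)W)\}$. The Wishart Laplace transform gives $\int e_Uf_0=1$. Together with
\[
I-s\Theta(U)-s\overline{\Theta(U')}=(I+U)^{-1}(I-U\bar U')(I+\bar U')^{-1},
\]
it also gives $\int e_U\overline{e_{U'}}f_0=\det(I-U\bar U')^{-\nu/2}$.

The map sending $h\in L^2(f_0)$ to the function $U\mapsto\int he_Uf_0$ is injective, by uniqueness of Laplace transforms. It is therefore an isometry onto the Hilbert space with reproducing kernel $\det(I-U\bar U')^{-\nu/2}$. For $\nu/2>N$, that space is the space of holomorphic functions in $L^2(\pi)$, with its $L^2(\pi)$ norm; this is the weighted Bergman kernel formula for the Siegel disc \cite{FK}. Integration by parts shows that $P(\theta)f_0/f_0$ is sent to $P(\Theta(U))$. Thus
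\begin{equation}\label{eq:planch}
\int\|P(\theta)f_0\|_F^2/f_0=\E\|P(\Theta)\|_F^2 .
\end{equation}

Let $X_0$ be deterministic, let $X$ have law $\mathcal N(X_0,sI_{pN})$, and put $R=(X_0^\T X_0)^{1/2}$. By rotation invariance, $X^\T X$ has the law of
\[
(R+\sqrt sZ_1)^\T(R+\sqrt sZ_1)+sZ_2^\T Z_2,
\]
where $Z_1$ is an independent standard Gaussian $N\times N$ matrix. So $f_\sigma$ is an integral of translates of $f_0$ against $\sigma\otimes{\rm Law}(Z_1)$. Both bounds now follow from (\ref{eq:planch}) and the Cauchy--Schwarz inequality.

(b) We have $-\log\det(I-UU^*)=\sum_{l\ge1}\tr(UU^*)^l/l$. Every term is convex in $U$, and the first is $\|U\|_F^2$. The Hessian of $-\log\pi$ is therefore at least $p/2$. Consequently $\pi$, and its conditioning on any convex set of positive measure, satisfy Gaussian concentration and the Poincar\'e inequality with constant $2/p$ \cite{BGL}.

Let $\mathcal E=\{\|U\|\le s\delta/4\}$. Since $\E U=0$, concentration of linear functionals and a net argument give $\Prob(\mathcal E^c)\le e^{-c'p}$ when $N/p$ is small, where $c'=c'(s,\delta)>0$.

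On $\mathcal E$ we have $\|\Theta\|\le\delta$, and $g(U)=\tr(E_0\Theta E_1\cdots\Theta E_i)$ has Lipschitz constant at most $2s^{-1}i\sqrt N\delta^{i-1}$. It is holomorphic with $g(0)=0$, and the conditional law is invariant under multiplication by complex numbers of modulus one. Hence $\E(g\mid\mathcal E)=0$. The Poincar\'e inequality gives
\[
\E(|g|^2\mid\mathcal E)\le16s^{-2}(N/p)\,i^2\delta^{2i-2}\le i^2\delta^{2i}.
\]

It remains to control $\mathcal E^c$. Put $h=p^{-2}$. Comparing singular values gives
\[
\frac{\det(I-UU^*)}{\det(I-(1-h)^2UU^*)}\le\min\Big\{1,\frac{1-\|U\|^2}h\Big\}.
\]
For $0\le l\le\beta$, it follows that $\pi(U)\le h^{-l}(1-\|U\|^2)^l\,\pi((1-h)U)$. Hence
\[
\E(1-\|U\|^2)^{-l}\le h^{-l}(1-h)^{-N(N+1)}\le2p^{2l}.
\]
Also $\|\Theta\|\le2s^{-1}(1-\|U\|^2)^{-1}$ and $|g|\le N\|\Theta\|^i$. By Cauchy--Schwarz, $\mathcal E^c$ contributes at most $\exp(C\log^2p-c'p/2)\le\delta^{2J+2}$ to either expectation.
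\end{proof}

\section{Proof of Lemma \ref{lem:match}}\label{app:match}

We may assume $\gamma<1/2$ and prove the lemma with an absolute multiple of $\gamma$ in the conclusion. Arguing by contradiction, it suffices to consider a sequence with $p\to\infty$ and $D_k(\bS,\bS')\to0$, and to construct the families along a subsequence with one fixed $c>0$.

\medskip\noindent\emph{Step 1: finitely many groups with common coordinates.}
Apply Lemma \ref{lem:basis} and write $B(u)=\sum_lu_lB_l$. Pass to a subsequence on which $r$ is constant, $\sum_iw_i\delta_{u(i)}$ converges weakly to a measure $\varpi$, and all limits
\[
t_j(u^1,\dots,u^j)=\lim\tau(B(u^1)\cdots B(u^j))
\]
exist, together with their primed versions. For $j\le k$ we have $\int(t_j-t_j')^2d\varpi^{\otimes j}=0$. By continuity and multilinearity, $t_j=t_j'$ on the span $\mathcal K$ of the support of $\varpi$.

The form $t_2$ is nonnegative and has rank at most $d$. Write $\mathcal K=\mathcal K_0\oplus\mathcal K_1$, where $\mathcal K_0$ is its null space in $\mathcal K$. Then $\dim\mathcal K_1\le d$.

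Cover the support by finitely many open $\ell^1$-balls of radius $\gamma$, with centers $v_\alpha$ in the support. Assign to group $i$ a center $v_{\alpha(i)}$ nearest to $u(i)$. The total weight of groups outside the balls tends to zero. Each $v_\alpha$ is a limit of vectors $u(i)$, so $B(v_\alpha)$ and $B'(v_\alpha)$ have spectra in $[-o(1),1+o(1)]$.

Let $e_\alpha$ be the component of $v_\alpha$ in $\mathcal K_1$. The finitely many matrices $B(v_\alpha-e_\alpha)$ and $B'(v_\alpha-e_\alpha)$ tend to zero in $\|\cdot\|_\tau$. They therefore have operator norm $o(1)$ on a common subspace of codimension $o(p)$. Let $P$ project onto this subspace, and define $A(u)=PB(u)P$ and $A'(u)=PB'(u)P$ for $u\in\mathcal K_1$.

These linear maps have the same limiting moments up to order $k$. Their values at the $e_\alpha$ have spectra in $[-o(1),1+o(1)]$. The family $(A(e_{\alpha(i)}))_i$ is within $\gamma+o(1)$ of $\bS$, and similarly with primes.

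\medskip\noindent\emph{Step 2: positive definiteness.}
The spectral bounds give $0\le t_2(e_\alpha,e_\alpha)\le t_1(e_\alpha)\le1$. Hence $t_1(e_\alpha)>0$ unless $e_\alpha=0$. If all $e_\alpha$ vanish, take both new families equal to $(\gamma I,\dots,\gamma I)$. Otherwise replace each zero $e_\alpha$ by $\gamma$ times a nonzero one, and put $\ell=\min_\alpha t_1(e_\alpha)>0$.

Replace $A(u)$ by $(1-2\gamma)A(u)+\gamma t_1(u)I$, and do the same for $A'$. The limiting moments up to order $k$ still agree, and the families have moved by $O(\gamma)$. For large $p$, the values at the $e_\alpha$ have spectra in $[\gamma\ell/2,1]$.

\medskip\noindent\emph{Step 3: a correcting block of fixed size.}
Fix a basis of $\mathcal K_1$. For a linear map $R:\mathcal K_1\to\mathbb S_h$, let $\mu(R)$ be the vector of \emph{unnormalized} traces of all words of lengths $1,\dots,k$ in the images of the basis. The map $\mu$ is additive under direct sums. Let $\mathcal V$ be the span of all differences $\mu(R)-\mu(R')$, where $R$ and $R'$ have equal but arbitrary size.

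Let $\mathcal O_h$ be the set of maps of size $h$ for which every $R(e_\alpha)$ has spectrum in $(\ell/4,1)$. It is open and contains $u\mapsto t_1(u)I/2$. The ranges of the differentials $d\mu(R)$, for $R\in\bigcup_h\mathcal O_h$, lie in $\mathcal V$. They also span it. Indeed, if a linear functional annihilates them, its composition with $\mu$ is, for each $h$, a polynomial with zero gradient on $\mathcal O_h$. This polynomial is constant, so the functional annihilates $\mathcal V$.

A finite direct sum therefore gives $h$ and $R_0\in\mathcal O_h$, independent of $p$, such that $d\mu(R_0)$ is onto $\mathcal V$. By the implicit function theorem,
\begin{equation}\label{eq:open}
\mu(\mathcal O_h)-\mu(R_0)\ \text{ contains a neighborhood of $0$ in }\mathcal V.
\end{equation}

\medskip\noindent\emph{Step 4: making room for the correction.}
Put $n=\lfloor\gamma^2p/h\rfloor$. Compress $A$ and $A'$ to a Haar random subspace of dimension $p-nh$, obtaining $\bar A$ and $\bar A'$. A Haar rotated projection is asymptotically free from any bounded deterministic family with convergent moments \cite{CS}. In particular, the normalized trace of a compressed word of length $j$ converges in probability to a universal polynomial in $1-\gamma^2$ and the limiting moments of orders at most $j$. We can thus choose subspaces for which $\mu(\bar A)-\mu(\bar A')=o(p)$.

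This difference lies in $\mathcal V$, and $n\asymp p$. By (\ref{eq:open}), for large $p$ there is $R\in\mathcal O_h$ with
\[
\mu(\bar A)+n\mu(R_0)=\mu(\bar A')+n\mu(R).
\]
Place the extra blocks on the orthogonal complement of the subspace, and define
\[
\widetilde\Sigma_i=(\bar A\oplus R_0^{\oplus n})(e_{\alpha(i)}),\qquad
\widetilde\Sigma_i'=(\bar A'\oplus R^{\oplus n})(e_{\alpha(i)}).
\]
Multilinearity gives $\widetilde\bS\sim_k\widetilde\bS'$. Each family spans at most $\dim\mathcal K_1\le d$ dimensions, and all spectra lie in $[\gamma\ell/2,1]$. The last modification has rank at most $2nh$ and operator norm at most one, so it moves each family by at most $\sqrt2\gamma$. \qed

\section{Proof of Lemma \ref{lem:est}}\label{app:est}

In this appendix $\Sigma_a$ is the covariance of pair $a$, and $G=(\tau(\Sigma_a\Sigma_b))_{a,b\le m}$ has rank at most $d$. For a noise vector $z$ we use the standard bounds
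\begin{equation}\label{eq:mom}
\E(v^\T z)^8\le C|v|^8,\qquad{\rm Var}(z^\T Az)\le C\|A\|_F^2 .
\end{equation}

\medskip\noindent\emph{The projection.}
Let $\Xi=\widehat G-G$. Conditioning in (\ref{eq:mom}) gives $\E\Xi_{ab}^4\le C$. Terms with a repeated index thus contribute $O(m^3)$ to $\E\tr\Xi^4$.

For distinct $a,b,a',b'$, conditional independence gives $\E(\Xi_{ab}\Xi_{ba'}\Xi_{a'b'}\Xi_{b'a})=\E\zeta_b\zeta_{b'}$, where $\zeta_b=\E(\Xi_{ab}\Xi_{ba'}\mid y_a,y_{a'})$. Write $y_b=\Sigma_b^{1/2}z$, $u=\Sigma_b^{1/2}y_a/\sqrt p$ and $v=\Sigma_b^{1/2}y_{a'}/\sqrt p$. Then
\[
\zeta_b=2(u^\T v)^2+\sum_l(\E z_l^4-3)u_l^2v_l^2+(|u|^2-\E|u|^2)(|v|^2-\E|v|^2).
\]
The vectors $u$ and $v$ are independent, so each of the three terms has $L^2$ norm $O(1/p)$ by (\ref{eq:mom}). Hence $\E\|\Xi\|^4\le C(m^3+m^4p^{-2})$.

Weyl's inequality gives $\|(I-\Pi)\widehat G\|\le\|\Xi\|$. With $\bar\Sigma_a=\sum_b\Pi_{ab}\Sigma_b$, it follows that
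\[
\chi^2:=\frac1m\sum_a\|\Sigma_a-\bar\Sigma_a\|_\tau^2=\frac1m\tr\{(I-\Pi)G(I-\Pi)\}\le\frac{2d\|\Xi\|}m .
\]
Thus $\E\chi\le C(m^{-1/8}+p^{-1/4})$. Applying $I-\Pi$ to one index of $T_j$ gives an array with root mean square at most $\chi$, because $|\tau(AB)|\le\|A\|_\tau\|B\|$. By telescoping, $T_j-\Pi^{\otimes j}T_j$ has root mean square at most $j\chi$.

\medskip\noindent\emph{The cycle products.}
We have $\E V_j=T_j$ at distinct indices, so $\E V_j-T_j$ has root mean square at most $j/\sqrt m$. Expand each $x_ax_a^\T$ as its mean plus a centered part. A term with $l$ centered factors has the form
\[
\tau\{(z_1z_1^\T-I)A_1\cdots(z_lz_l^\T-I)A_l\},\qquad\|A_1\|,\dots,\|A_l\|\le1,
\]
with independent noise vectors. By (\ref{eq:mom}), each centered factor has a covariance operator of norm at most $C$. Taking tensor products, the variance of the term is at most $C^lp^{-2}\prod_{i\le l}\|A_i\|_F^2\le C^lp^{l-2}$.

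Terms with different sets of centered indices are uncorrelated. Two entries of $V_j$ that share exactly $l\ge1$ indices therefore have covariance $O(p^{l-2})$, and each entry has $O(m^{j-l})$ such neighbors. The covariance matrix of $V_j$ has norm at most $C\sum_{l=1}^jm^{j-l}p^{l-2}$. Since $\Pi^{\otimes j}$ is independent of $V_j$ and has rank at most $d^j$,
\[
\E\,m^{-j}\|\Pi^{\otimes j}(V_j-\E V_j)\|_F^2\le C\sum_{l=1}^jp^{l-2}m^{-l}.
\]
These bounds control $\widehat T_j-T_j$. Minimum distance fitting at most doubles the error, and $w_i\le\frac32\lfloor n_i/2\rfloor/m$. This proves (\ref{eq:est}).

For the last assertion put $S_a=\sum_b\Pi_{ab}x_bx_b^\T$. Given $\Pi$, the mean of $m^{-1}\sum_a\|S_a-\bar\Sigma_a\|_\tau^2$ is at most $Cpm^{-1}\sum_{a,b}\Pi_{ab}^2\le Cdp/m$. Take for $\check\bS$ a member of $\cP$ nearest to $(S_a)$ in this mean square distance. \qed

\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

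Constants depend only on $c$ and $d$. We may assume that $\eps$ is smaller than any given constant, since otherwise (\ref{eq:tv}) is trivial. Then $p$ is large. Put $s=c/2$ and $J=\lceil5\log_2p\rceil$.

Index the columns $x_a$ of $X$ by $a\in[N]$. By Lemma \ref{lem:basis}, their covariances are $\Sigma_a=\sum_{l\le r}(\Lambda_l)_{aa}B_l$, where the $\Lambda_l$ are diagonal contractions common to both models. Let $f$ be the density of $W=X^\T X/p$ and let $Y=W-\E W$. Since $\Sigma_a\succeq2sI$, we have $f=f_\sigma$ for a Gaussian probability measure $\sigma$.

For a unit vector $v$, the vector $Xv$ is Gaussian with covariance at most $I$. Bernstein's inequality and a net argument \cite{Ver} give
\begin{equation}\label{eq:conc}
\Prob\Big\{\|Y\|>C\Big(\sqrt{\tfrac{N+x}p}+\tfrac{N+x}p\Big)\Big\}\le2e^{-x},
\qquad\E\|Y\|^k\le\Big(C\,\frac{N+k}p\Big)^{k/2}\quad(1\le k\le p).
\end{equation}

\medskip\noindent\emph{Step 1: coefficient arrays.}
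Let $\cT_j$ be the space of real arrays $t(a_0,\dots,a_j)$ on $[N]^{j+1}$. Identify functions on $[N]$ with diagonal matrices. Call $E_0\otimes\cdots\otimes E_j$ \emph{elementary} if the $E_i$ are diagonal contractions. Let $|\cdot|$ be the norm whose unit ball is the convex hull of the elementary arrays. Define, by linear extension,
\[
(E_0\otimes\cdots\otimes E_j)[\Theta]=E_0\Theta E_1\cdots\Theta E_j .
\]
The concatenation $t\cdot t'$ multiplies two arrays, identifying the last index of $t$ with the first index of $t'$. It satisfies $(t\cdot t')[\Theta]=t[\Theta]\,t'[\Theta]$. The norm is submultiplicative for both concatenation and entrywise products. For $t\in\cT_1$, the matrix $t[Y]$ is the entrywise product $t\circ Y$.

Let $g_k(a_0,\dots,a_k)=\tau(\Sigma_{a_0}\cdots\Sigma_{a_k})$. Expanding in the $B_l$ gives
\[
|g_k|\le r^{k+1},\qquad|g_k-g_k'|\le r^{k+1}\Delta_{k+1}.
\]
The entries of $g_1$ lie in $[c^2,1]$. Let $H=1/g_1$, entrywise. We claim that $|H|\le\kappa$ for some $\kappa=\kappa(c,d)$.

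Partition $[N]$ into a bounded number of classes on which every $\Lambda_l$ oscillates by at most $c^2/(4r^2)$. On a product of two classes, $g_1$ differs from one of its entries by an array of norm at most $c^2/2$. A geometric series bounds the norm of that block of $H$ by $2/c^2$. Summing over the blocks proves the claim.

For $k\ge2$ set $h_k(a_0,\dots,a_k)=H(a_0,a_k)g_k(a_0,\dots,a_k)$. Since $H-H'=H\circ H'\circ(g_1'-g_1)$,
\begin{equation}\label{eq:h}
|h_k|\le\kappa r^{k+1},\qquad|H-H'|\le C\Delta_2,\qquad|h_k-h_k'|\le Cr^k(\Delta_{k+1}+\Delta_2).
\end{equation}
Define $\Gamma:\cT_j\to\cT_{j-1}$ by
\[
(\Gamma t)(a_1,\dots,a_j)=\frac1p\sum_bH(a_1,b)\,t(b,a_1,\dots,a_j).
\]
Terms containing $\Gamma t$ are omitted when $j=0$. We have $|\Gamma t|\le\kappa\eps^2|t|$ and $|(\Gamma-\Gamma')t|\le C\eps^2\Delta_2|t|$.

Choose $\lambda_0\in(0,1)$ such that
\begin{equation}\label{eq:lam}
\sum_{k\ge2}\kappa(2d)^{k+1}\lambda_0^{k-1}\le c^2/6 .
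\end{equation}
We use Lemma \ref{lem:smooth} with $\delta=\lambda_0/(4d)$, and we assume $\sqrt{6\kappa}\,\eps\le\lambda_0$.

\medskip\noindent\emph{Step 2: a recursion for the derivatives of $f$.}
Put $Z=H\circ Y$, an affine function of $W$, and $A(t)=t[\theta]f$. We claim that for $t\in\cT_j$, $0\le j<J$, and diagonal $E$,
\begin{equation}\label{eq:rec}
A(E\otimes t)=E\Big\{ZA(t)-A(\Gamma t)-\sum_{k=2}^{J-j}A(h_k\cdot t)-e(t)\Big\},
\end{equation}
where
\begin{equation}\label{eq:err}
\int\|e(t)\|_F\le C|t|\Big\{\frac{\sqrt N}p\,j^2\delta^{j-1}+N^4(r\delta)^{J+1}\Big\}.
\end{equation}

For a $p\times p$ matrix $M$, let $f^M$ be the density of the matrix-valued measure $\E[p^{-1}X^\T MX;\,W\in\cdot\,]$. For a test function $\phi$, Gaussian integration by parts in $x_a$ gives
\[
\E\Big[\phi(W)\frac{x_a^\T Mx_b}p\Big]=\delta_{ab}\tau(\Sigma_aM)\E\phi(W)+\sum_u\E\Big[\frac2p(\nabla\phi)_{au}\frac{x_u^\T\Sigma_aMx_b}p\Big].
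\]
In other words, $f^M=\sum_l\tau(B_lM)\Lambda_lf+\sum_l\Lambda_l\theta f^{B_lM}$. Iterate from $f^I=Wf$, subtract $(\E W)f$, and multiply entrywise by $H$. With $K=J-j$ we obtain
\begin{equation}\label{eq:Zf}
Zf=\theta f+\sum_{k=2}^Kh_k[\theta]f+H\circ\sum_{l_0,\dots,l_K}\Lambda_{l_0}\theta\cdots\Lambda_{l_K}\theta\,f^{B_{l_K}\cdots B_{l_0}} .
\end{equation}

By linearity we may take $t=E_0\otimes\cdots\otimes E_j$ elementary. Apply the operator $t[\theta]_{ub}$ to entry $(a,u)$ of (\ref{eq:Zf}) and sum over $u$. The first two terms on the right become $\theta A(t)+\sum_kA(h_k\cdot t)$. The left side becomes $ZA(t)$ minus a commutator term.

Expand $H$ in elementary arrays $S\otimes S'$, with coefficients of total modulus at most $\kappa$. Put $L_i=E_0\theta\cdots\theta E_{i-1}$ and $R_i=E_i\theta\cdots\theta E_j$. By (\ref{eq:comm}), the array $S\otimes S'$ contributes the commutator term
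\[
\frac1p\sum_{i=1}^j\big\{\tr(S'L_i)\,SR_i+SL_i^\T S'R_i\big\}f .
\]
The trace terms with $i=1$ add up to $A(\Gamma t)$. Every other term in braces has degree $j-1$, and any trace in it has positive degree. By Lemma \ref{lem:smooth}, its action on $f$ has integrated Frobenius norm at most $\sqrt{2N}\,j\delta^{j-1}$. This gives the first part of (\ref{eq:err}).

To bound the last term of (\ref{eq:Zf}), we show that for $\|M\|\le1$ each entry of $f^M$ equals some $f_\sigma$ with $\|\sigma\|\le1+2/s$. Let $\mathbf C$ be the covariance of the vectorized data, and let $\Phi_{\mathbf C}$ be the corresponding Gaussian density. The quadratic form $Q=x_a^\T Mx_b/p$ has a symmetric matrix $\mathbf M$ of nuclear norm at most one, and
\[
Q\,\Phi_{\mathbf C}=(\E Q+\nabla^\T\mathbf{CMC}\nabla)\Phi_{\mathbf C}
=\big\{(\E Q+\nabla^\T\mathbf{CMC}\nabla)\Phi_{\mathbf C-sI}\big\}*\Phi_{sI}.
\]
Every second derivative of $\Phi_{\mathbf C-sI}$ along a unit vector has $L^1$ norm at most $2/s$, which proves the assertion.

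After $t[\theta]$ is applied, each of the $N^2$ entries of the last term is a sum of at most $N^2r^{J+1}$ expressions $P(\theta)f_\sigma$. Here $\deg P\le J+1$ and $|P(\Theta)|\le c^{-2}\|\Theta\|^{J+1}$. Lemma \ref{lem:smooth} gives the second part of (\ref{eq:err}).

\medskip\noindent\emph{Step 3: solving the recursion without its error.}
Fix a symmetric $Z$ with $\|Z\|\le\lambda_0/6$. We seek linear maps $\varphi:\cT_j\to\R^{N\times N}$, $0\le j\le J$, such that $\varphi(E)=E$ on $\cT_0$ and
\begin{equation}\label{eq:sys}
\varphi(E\otimes t)=E\Big\{Z\varphi(t)-\varphi(\Gamma t)-\sum_{k=2}^{J-j}\varphi(h_k\cdot t)\Big\},\qquad t\in\cT_j,\ j<J.
\end{equation}
The right side is bilinear in $(E,t)$, so it defines a linear map on $\cT_{j+1}$. For $\max(6\|Z\|,\sqrt{6\kappa}\,\eps)\le\lambda\le\lambda_0$, use the norm
\[
[\varphi]_\lambda=\max_j\ \lambda^{-j}\sup_{t\in\cT_j,\,|t|\le1}\|\varphi(t)\| .
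\]
As a linear function of $\varphi$, the right side of (\ref{eq:sys}) has norm at most
\begin{equation}\label{eq:contr}
\frac{\|Z\|}\lambda+\frac{\kappa\eps^2}{\lambda^2}+\sum_{k\ge2}\kappa r^{k+1}\lambda^{k-1}\le\frac12 .
\end{equation}
Hence there is a unique solution $\varphi_Z$, and $[\varphi_Z]_\lambda\le1$ for every admissible $\lambda$.

Inequality (\ref{eq:contr}) also gives a \emph{perturbation bound}. If a collection of linear maps vanishes on $\cT_0$ and solves (\ref{eq:sys}) with an added source term, its norm is at most twice that of the source. The same holds when $\|\varphi(t)\|$ is replaced by the Frobenius norm, or by its integral over a set of $W$ on which $\|Z(W)\|\le\lambda/6$.

Let $\psi(Z)$ be the symmetric part of $\sum_{k=2}^J\varphi_Z(h_k)$. By (\ref{eq:sys}), the symmetric part of $\varphi_Z(I\otimes I)$ is $Z-\psi(Z)$. The difference $\varphi_Z-\varphi_{\widetilde Z}$ has source $E(Z-\widetilde Z)\varphi_{\widetilde Z}(t)$. The perturbation bound with $\lambda=\lambda_0$, together with (\ref{eq:lam}), gives
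\[
\|\psi(Z)-\psi(\widetilde Z)\|_F\le\tfrac13c^2\|Z-\widetilde Z\|_F .
\]
Extend $\psi$ to $\mathbb S_N$ by first projecting, in Frobenius norm, onto the convex set $\{\|Z\|\le\lambda_0/6\}$. This preserves the Lipschitz constant. Define
\[
\xi(W)=Z(W)-\psi(Z(W)).
\]
The entries of $H$ lie in $[1,c^{-2}]$, so $\xi$ is Lipschitz and
\begin{equation}\label{eq:mono}
\langle\xi(W)-\xi(\widetilde W),W-\widetilde W\rangle\ge\tfrac12\|W-\widetilde W\|_F^2 .
\end{equation}

\medskip\noindent\emph{Step 4: $\xi$ approximates the score.}
Let $\Omega=\{W:\|Z(W)\|\le\lambda_0/6\}$. On $\Omega$, the difference $A(t)-\varphi_{Z(W)}(t)f$ is integrable and vanishes for $t\in\cT_0$. By (\ref{eq:rec}), it solves (\ref{eq:sys}) with source $-Ee(t)$.

We have $r\delta\le\lambda_0/2$ and $N^42^{-J}\le1/p$. By (\ref{eq:err}), the source has integrated norm at most $C\sqrt N/p$ for $\lambda=\lambda_0$. Apply the perturbation bound at $t=I\otimes I$ and take symmetric parts. This gives $\int_\Omega\|\theta f-\xi f\|_F\le C\sqrt N/p$.

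Since $\|Z\|\le\kappa\|Y\|$, (\ref{eq:conc}) gives $\Prob(\Omega^c)\le e^{-c'p}$ and $\E\|\xi\|_F^2\le CN$. Lemma \ref{lem:smooth} gives $\int\|\theta f\|_F^2/f\le2N$. Using Cauchy--Schwarz on $\Omega^c$, we conclude that
\begin{equation}\label{eq:score}
\int\|\theta f-\xi f\|_F\le C\sqrt N/p .
\end{equation}
The same bound holds for $f'$ and the field $\xi'$ built from $\bS'$.

\medskip\noindent\emph{Step 5: dependence on the moments.}
Let $\|Z\|\le\lambda_0/6$, and now choose the smallest admissible value $\lambda=\max(6\|Z\|,\sqrt{6\kappa}\,\eps)$. The difference $\varphi_Z-\varphi_Z'$ has a source of norm at most
\[
C\Delta_2\eps^2\lambda^{-2}+\sum_{k=2}^J|h_k-h_k'|\lambda^{k-1}.
\]
The perturbation bound at $t=I\otimes I$ and (\ref{eq:h}) yield
\begin{equation}\label{eq:sens}
\|\psi(Z)-\psi'(Z)\|\le C\sum_{k=1}^J(r\lambda)^k\Delta_{k+1}.
\end{equation}
Let $\E'$ denote expectation under $f'$, and put $Y'=W-\E'W$ and $Z'=H'\circ Y'$. Then
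\[
\|Z(W)-Z'(W)\|_F\le C\sqrt N(\Delta_1+\Delta_2\|Y'\|).
\]
Use the Lipschitz property of $\psi$, and apply (\ref{eq:sens}) at the projection of $Z'$, where $\lambda\le C(\eps+\|Y'\|)$. We obtain
\[
\|\xi(W)-\xi'(W)\|_F\le C\sqrt N\sum_{k=0}^J\{C(\eps+\|Y'\|)\}^k\Delta_{k+1}.
\]
By (\ref{eq:conc}), the $k$th power has mean at most $(C\eps)^k+(Ck/p)^{k/2}$ for $k\ge1$. For $k=1$ the second term is $O(\eps)$. For $2\le k\le J$ the second terms sum to $O(1/p)$, and $\Delta_{k+1}\le2$. Hence
\begin{equation}\label{eq:fields}
\E'\|\xi-\xi'\|_F\le C\sqrt N\Big\{\frac1p+\sum_{k\ge0}(C\eps)^k\Delta_{k+1}\Big\}.
\end{equation}

Finally, apply Lemma \ref{lem:stein} with $b=p\xi/2$. By (\ref{eq:mono}) we may take $\alpha=p/4$, and $\nabla f+bf=-\frac p2(\theta f-\xi f)$. Therefore
\[
\|f-f'\|_1\le C\sqrt p\,\Big\{\int\|\theta f-\xi f\|_F+\int\|\theta f'-\xi'f'\|_F+\E'\|\xi-\xi'\|_F\Big\}.
\]
Insert (\ref{eq:score}) and (\ref{eq:fields}), and use $\sqrt{pN}=p\eps$. This proves (\ref{eq:tv}). \qed

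\section{Proofs of Theorem \ref{thm:risk} and Corollary \ref{cor:test}}\label{app:risk}

Let $\eta$, $c$ and $p_0$ be given by Lemma \ref{lem:match} with $\gamma/2$ in place of $\gamma$, and take $L\ge p_0$.

\medskip\noindent\emph{Upper bounds.}
If $p\ge L$ and $N\ge Lp^{1-2/k}$, the right side of (\ref{eq:est}) is at most $CL^{-1/8}$. For large $L$, the event $D_k(\widehat\bS,\bS)<\eta/2$ thus has probability at least $1-\gamma/2$.

Let $\widehat F$ be the midpoint between the extreme values of $F$ on $\{\bS'\in\cP:D_k(\widehat\bS,\bS')\le\eta/2\}$. By Lemma \ref{lem:match} and the Lipschitz property, $F$ oscillates by at most $\omega_k(F)+\gamma$ on this set. The error is at most $(\omega_k(F)+\gamma)/2$ on the event above and at most one elsewhere. This proves Theorem \ref{thm:risk}(a).

Under the hypothesis of Corollary \ref{cor:test}(a), Lemma \ref{lem:match} shows that $D_k>\eta$ on $\mathcal A\times\mathcal B$. The test that rejects when $D_k(\widehat\bS,\mathcal A)>\eta/2$ is correct on the same event.

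\medskip\noindent\emph{Lower bounds.}
Let $\bS\sim_k\bS'$, and let $\widetilde\bS,\widetilde\bS'$ be given by Lemma \ref{lem:match}. If $N\le L^{-1}p^{1-2/(k+1)}$, then $\eps\le L^{-1/2}$ and $p\eps^{k+1}\le L^{-(k+1)/2}$. For large $L$, Theorem \ref{thm:tv} gives
\[
d_{\rm TV}(Q_{\widetilde\bS},Q_{\widetilde\bS'})\le C\eps+2p\sum_{j>k}(C\eps)^j\le\gamma .
\]
Put the Haar prior on the orbit of each family. The resulting laws of the Gaussian data are within $\gamma$ in total variation. Starting from $\bS\in\mathcal A$ and $\bS'\in\mathcal B$ proves Corollary \ref{cor:test}(b).

For Theorem \ref{thm:risk}(b), start from a pair attaining $\omega_k(F)$. The functional is constant on each of the two orbits, and its values differ by at least $\omega_k(F)-\gamma$. By the triangle inequality, the average of the two Bayes risks of any estimator is at least
\[
\tfrac12(\omega_k(F)-\gamma)(1-\gamma)\ge\tfrac12\omega_k(F)-\gamma,
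\]
since $\omega_k(F)\le1$. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Part (a) is trivial for $N<p$. For $N\ge p$, use $F(\check\bS)$ and Lemma \ref{lem:est}.

For (b), we first find two pairs of matrices with distant orbits and nearly equal moments up to logarithmic order. Let $B_l=I/2+M_l/(10\sqrt p)$, $l=1,2$, where the $M_l$ are independent GOE matrices with off-diagonal variance one. For large $p$, both spectra lie in $[1/4,3/4]$ with probability at least $1/2$. Call such a pair \emph{regular}.

Measure pairs by $(\|A_1\|_\tau^2+\|A_2\|_\tau^2)^{1/2}$. The random pair is an isotropic Gaussian vector in dimension $p(p+1)$. Bounding its density by the maximum shows that any ball of radius $2\delta$ has probability at most $(C\delta)^{p(p+1)}$.

The orthogonal group has a $\delta/3$-net in operator norm with at most $(C/\delta)^{p(p-1)/2}$ elements. Indeed, each of its two components is a $1$-Lipschitz image of the antisymmetric matrices of norm at most $\pi$. The $\delta$-neighborhood of the orbit of a regular pair is covered by that many balls of radius $2\delta$. For a small absolute $\delta$, this neighborhood therefore has probability at most $2^{-p^2}$.

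Let $K=\lfloor\log_2p\rfloor$. There are fewer than $2p$ words of lengths $1,\dots,K$ in two letters. Classify regular pairs by the normalized traces of these words, rounded to intervals of length $p^{-2}$. There are at most $(3p^2)^{2p}$ classes. For large $p$, some class has probability at least $\frac12(3p^2)^{-2p}>2^{-p^2}$. It is not contained in the $\delta$-neighborhood of any one of its orbits. Hence it contains pairs $B,B'$ whose orbits are more than $\delta$ apart, and for these $\Delta_k\le p^{-2}$ for all $k\le K$.

The family $(B_1,B_2,B_1,B_2)$ has $F_*=0$, while $(B_1,B_2,B_1',B_2')$ has $F_*\ge\delta_0:=\delta/\sqrt8$. Rotate the first two groups by one Haar matrix and the last two by an independent one. This leaves $F_*$ unchanged. The Gaussian data of the first two groups have the same law in both models and are independent of the rest.

Apply Theorem \ref{thm:tv} to the last two groups, with $c=1/4$ and $d=2$. Put $\eps=\sqrt{N/p}$. We may assume $C\eps\le1/2$, since otherwise the claim is trivial. The distance between the two models is at most
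\[
C\eps+p^{-1}\sum_{k=1}^K(C\eps)^k+2p\sum_{k>K}(C\eps)^k\le C\eps\,(1+2p^{-1}+4p2^{-K})\le11\,C\eps .
\]
The total error of every test is at least one minus this quantity. \qed

\end{document}
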